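\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Remotest Operator Control String-Averaging Can Stall from Every Starting Point, Even for Linear Operators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The remotest operator control string-averaging (ROC-SA) method of Censor, Nisenbaum and Reich picks from each string the operator that moves the current iterate the most, breaking ties by the smallest index, and averages the resulting points. It converges strongly for boundedly regular cutters whose fixed point sets form a boundedly regular family. When the cutters are linear, the original static string-averaging method needs neither hypothesis. We show that ROC-SA does not inherit this property. For every $\varepsilon>0$ we construct eight linear firmly nonexpansive operators on $\ell^2$, each having the origin as its only fixed point, and four fixed, equally weighted strings, for which the ROC-SA iterates satisfy $\|x^k\|\ge(1-\varepsilon)\|x^0\|$ for all $k$ and \emph{all} starting points $x^0$. A second example shows that, from a suitable starting point, strong convergence can fail for a single string of three self-adjoint linear cutters. On the positive side, for linear cutters bounded regularity of the operators alone suffices. For self-adjoint ones no regularity is needed if remoteness is measured by $\ip{x-Tx}{x}$ instead of $\|x-Tx\|$.
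\end{abstract}

\noindent Keywords: String-averaging; Remotest operator control; Boundedly regular operator; Firmly nonexpansive operator; Landweber operator; Strong convergence.

\section{Introduction}

An iterative method for finding a common fixed point of several operators has to decide which of them to apply next. It may follow a prescribed order, or it may inspect the current iterate and act greedily. The string-averaging (SA) scheme of \cite{CEH} is of the first kind, as it composes the operators along given strings and averages the end-points. The remotest operator control SA (ROC-SA) scheme, recently proposed by Censor, Nisenbaum and Reich \cite{CNR}, is of the second kind. It replaces each composition by the member of the string that has the largest displacement.

Strong convergence of ROC-SA is proved in \cite[Section 4]{CNR} for cutters under two regularity hypotheses: each operator is boundedly regular (BR), and so is the family of fixed point sets. The same two hypotheses appear in the theorem of Kolobov, Reich and Zalas on double-layer methods \cite[Theorem 16]{KRZ}. For nonlinear operators neither can be dropped, by the examples of Genel and Lindenstrauss \cite{GL} and of Hundal \cite{Hundal}; see also the recent construction of Bauschke and Tung \cite{BT}. These examples defeat the original SA method as well, so they do not distinguish between the two controls.

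The linear case does distinguish between them. There the original static SA method always converges strongly, by a theorem of Baillon, Bruck and Reich \cite{BBR}. Remotest \emph{set} control also converges strongly for subspaces, by an argument of Jones \cite{Jones,BK1}, and Borodin and Kopeck\'a \cite{BK2} extended this to symmetric convex sets. Divergent products of orthogonal projections do exist \cite{Pasz,KM}, and Kopeck\'a and Paszkiewicz \cite{KP} found three projections for which every nonzero starting point has a divergent product. In those examples, however, the order is chosen by an adversary, and the remotest set order converges. One might therefore expect ROC-SA to converge strongly for all linear cutters.

We show that it does not. Theorem \ref{thm:stall} gives eight linear cutters on $\ell^2$ and four static strings for which ROC-SA never reduces the distance to the solution by more than an arbitrarily small prescribed fraction, whatever the starting point. Yet iterating any one of these operators solves the problem. Theorem \ref{thm:landweber} shows that strong convergence can also fail without averaging and for self-adjoint operators. It uses one string of three Landweber operators and one particular starting point. Theorem \ref{thm:positive}, an adaptation of Jones' argument, complements these examples. For linear cutters, the regularity hypothesis of \cite{CNR} on the sets can be deleted, whereas the one on the operators cannot.

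We are not aware of an earlier linear counterexample for this control. The idea of carrying a vector along an orthonormal sequence with summable losses is common to \cite{Hundal,Pasz,KM}. Our task is to make the greedy rule produce such a motion by itself.

Section \ref{sec:prelim} collects basic facts, and Section \ref{sec:schemes} describes the algorithms. The three theorems are proved in Section \ref{sec:main}. Section \ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\HH$ is a real Hilbert space, $P_D$ is the orthogonal projection onto a closed subspace $D$, and all operators are bounded and linear. For self-adjoint operators, $A\le B$ means that $\ip{Ax}{x}\le\ip{Bx}{x}$ for all $x$.

\begin{defn}
An operator $T=\Id-B$ is a \emph{linear cutter} if
\begin{equation}\label{eq:cutter}
\|Bx\|^2\le\ip{Bx}{x}\quad\text{for all }x\in\HH .
\end{equation}
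\end{defn}

Condition \eqref{eq:cutter} says that $T$ is firmly nonexpansive. Applied to $x-z$ with $z\in\Fix T$, it becomes the usual cutter inequality $\ip{x-Tx}{z-Tx}\le0$. Since $z$ ranges over a subspace, the range of $B$ is orthogonal to $\Fix T$. Moreover,
\begin{equation}\label{eq:energy}
\|Tx\|^2\le\|x\|^2-\ip{Bx}{x}\le\|x\|^2-\|Bx\|^2 .
\end{equation}
A self-adjoint $T$ is a linear cutter if and only if $0\le B\le\Id$. Equivalently, $T$ is the Landweber operator $\Id-M^*M$ of an equation $Mx=0$ with $\|M\|\le1$.

\begin{defn}
A linear cutter $T$ is \emph{boundedly regular} if $\|Tx^k-x^k\|\to0$ implies $d(x^k,\Fix T)\to0$ whenever the sequence $(x^k)$ is bounded.
\end{defn}

Testing on unit vectors orthogonal to $\Fix T$ shows that this holds if and only if there is a constant $C$ with
\begin{equation}\label{eq:BR}
d(x,\Fix T)\le C\|Bx\|\quad\text{for all }x\in\HH .
\end{equation}
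A finite family of closed convex sets $D_i$ with nonempty intersection $D$ is boundedly regular if $\max_i d(x^k,D_i)\to0$ implies $d(x^k,D)\to0$ for bounded sequences. A family of subspaces one of which is $\{0\}$ trivially has this property.

\section{The Algorithmic Schemes}\label{sec:schemes}

Let $T_i=\Id-B_i$, $i=1,\dots,m$, be linear cutters and let $F:=\bigcap_i\Fix T_i$. A string is a finite nonempty ordered subset of $\{1,\dots,m\}$. As in \cite{CNR}, we use strings $I_1,\dots,I_J$ that are \emph{fit}, meaning that they cover $\{1,\dots,m\}$, and positive weights $\omega_1,\dots,\omega_J$ with sum one.

\subsection{The original SA method}

\begin{alg}[The original static SA method]\label{alg:SA}\ \\
Initialization: Take any $x^0\in\HH$.\\
Iterative Step: Put $x^{k+1}=\sum_{t=1}^J\omega_tT[t]x^k$, where $T[t]$ is the composition of the operators along $I_t$.
\end{alg}

\begin{prop}\label{prop:SA}
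For linear cutters, Algorithm \ref{alg:SA} converges strongly to $P_Fx^0$.
\end{prop}

\begin{proof}
The operator $\sum_t\omega_tT[t]$ is averaged and its fixed point set is $F$; see \cite[Chapter 4]{BC}. The iterates of an odd averaged operator on a Hilbert space converge strongly to a fixed point \cite{BBR}. The limit is $P_Fx^0$ because $x^k-x^0\perp F$.
\end{proof}

\subsection{The ROC-SA method}

\begin{alg}[The static ROC-SA method \cite{CNR}]\label{alg:ROC}\ \\
Initialization: Take any $x^0\in\HH$, and let $\rho_i(x):=\|B_ix\|$.\\
Iterative Step: For each $t$, let $i(t,k)$ be the smallest index that maximizes $\rho_i(x^k)$ over $i\in I_t$. Put
\[
x^{k+1}=\sum_{t=1}^J\omega_tT_{i(t,k)}x^k .
\]
\end{alg}

In the \emph{dynamic} version the strings and weights may depend on $k$, provided that the strings are fit at every step and that all weights are at least some $\Delta>0$. For self-adjoint operators we also consider the \emph{residual rule}, which uses $\rho_i(x):=\ip{B_ix}{x}^{1/2}$ instead. If $B_i=M_i^*M_i$, this rule compares the numbers $\|M_ix\|$, whereas ROC compares $\|M_i^*M_ix\|$.

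The following lemma is the standard Fej\'er estimate.

\begin{lem}\label{lem:weak}
In each of these versions, $(\|x^k\|)$ is nonincreasing and the numbers $R_k:=\max_i\rho_i(x^k)$ are square summable. If $F=\{0\}$, then $x^k\rightharpoonup0$.
\end{lem}

\begin{proof}
Convexity, fitness and \eqref{eq:energy} give $\|x^{k+1}\|^2\le\|x^k\|^2-\Delta R_k^2$. Hence $B_ix^k\to0$ for every $i$, and all weak cluster points lie in $F$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Stalling from every starting point}

Each operator in our first example is a direct sum of small, slightly damped plane rotations. The strings come in pairs. The two strings of a pair either select the same rotation, or select opposite rotations which cancel in the average. The displacements are arranged so that the surviving rotations push the iterate towards coordinates with weaker damping. Choosing the sign of a rotation so as to decrease a quadratic form is an idea from feedback stabilization \cite{JQ}.

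Fix a large integer $n$ and let $\HH=\ell^2(\{n,n+1,\dots\})$, with unit vectors $e_j$. In this subsection the constants in $O(\cdot)$ are absolute, $o(\cdot)$ refers to $n\to\infty$ uniformly in $j\ge n$, and all inequalities are asserted for sufficiently large $n$. Put
\[
\theta_j=2^{-j},\quad d_j=2^{-3j^2},\quad \kappa_j=\theta_j^3d_j,\quad c_j=d_j^3,\quad v_j=d_j^4,\quad \delta_j=v_j-v_{j+1}.
\]
We shall use repeatedly that
\[
d_j=8\theta_j^6d_{j-1},\qquad \kappa_{j-1}=\theta_j^{-3}d_j,\qquad 2^{Cj}d_j=o(1)\ \text{ for each fixed }C .
\]

For $\sigma=\pm1$, and with $g=\kappa_{j+1}$, define on $\operatorname{span}\{e_j,e_{j+1}\}$ the matrices
\[
A_j^\sigma=\begin{pmatrix}g+\delta_j&\sigma d_j\\-\sigma d_j&g\end{pmatrix},\qquad
N_j^\sigma=\begin{pmatrix}g&\sigma d_j\\-\sigma d_j&g\end{pmatrix}\begin{pmatrix}\alpha_j&0\\0&\beta_j\end{pmatrix},
\]
where the positive numbers $\alpha_j,\beta_j=1+O(d_j)$ are given by
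\[
\alpha_j^2=1+\frac{2g\delta_j+\delta_j^2-c_j}{g^2+d_j^2},\qquad \beta_j^2=1+\frac{c_{j+1}}{g^2+d_j^2}.
\]
For $a\in\{0,1\}$, let $\mathbf A_a^\sigma$ and $\mathbf N_a^\sigma$ be the direct sums of these matrices over $j\equiv a\pmod 2$. If $a\not\equiv n$, the blocks do not cover $e_n$, and we set $\mathbf A_a^\sigma e_n=\kappa_ne_n$ and $\mathbf N_a^\sigma e_n=(\kappa_n^2+c_n)^{1/2}e_n$. Let
\[
(B_1,\dots,B_8)=(\mathbf A_0^+,\mathbf A_0^-,\mathbf N_0^+,\mathbf N_0^-,\mathbf A_1^+,\mathbf A_1^-,\mathbf N_1^+,\mathbf N_1^-),
\]
and use the strings and weights
\begin{equation}\label{eq:strings}
(1,2,3),\quad(1,2,4),\quad(5,6,7),\quad(5,6,8),\qquad\omega_1=\dots=\omega_4=\tfrac14 .
\end{equation}
Each $2\times2$ block has norm $O(d_j)$ and symmetric part $g\,\Id+O(d_j^2)$, and $d_j^2=o(g)$. Thus every $B_i$ satisfies \eqref{eq:cutter} and is injective and compact, with $\|B_i\|=O(d_n)$.

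We write $x^+$ for the successor of $x$ in Algorithm \ref{alg:ROC}, and define
\[
r_a(x)=\sum_j(-1)^{j-a}c_jx_j^2,\qquad q_a(x)=\sum_{j\equiv a}d_j\delta_jx_jx_{j+1},\qquad V(x)=\sum_jv_jx_j^2 .
\]

\begin{lem}\label{lem:step}
For $j\equiv a$, let $u_j=\sgn q_a(x)$ if $r_a(x)+2|q_a(x)|\ge0$, where $\sgn0=1$, and let $u_j=0$ otherwise. Then, with $x_{n-1}:=0$,
\begin{equation}\label{eq:step}
x_j^+=(1-\lambda_j)x_j-\tfrac12u_jd_jx_{j+1}+\tfrac12u_{j-1}d_{j-1}x_{j-1},\qquad\tfrac13\kappa_j\le\lambda_j\le\kappa_j .
\end{equation}
Moreover,
\begin{align}
V(x^+)&\le V(x)-\tfrac12\sum_i\kappa_iv_ix_i^2,\label{eq:V}\\
\|x^+\|^2&\ge\|x\|^2-2\sum_i\kappa_ix_i^2,\label{eq:loss}\\
\sum_{i<j}(x_i^+)^2&\le(1-\tfrac12\kappa_{j-1})\sum_{i<j}x_i^2\qquad\text{if }u_{j-1}=0.\label{eq:low}
\end{align}
\end{lem}

\begin{proof}
By the choice of $\alpha_j$ and $\beta_j$, for all signs $\sigma,\sigma'$,
\[
\|\mathbf A_a^\sigma x\|^2-\|\mathbf N_a^{\sigma'}x\|^2=r_a(x)+2\sigma q_a(x).
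\]
If $r_a+2|q_a|\ge0$, both strings of parity $a$ therefore select $\mathbf A_a^\sigma$ with $\sigma=\sgn q_a$. Otherwise they select $\mathbf N_a^+$ and $\mathbf N_a^-$, whose sum is diagonal. This gives \eqref{eq:step} with $\lambda_j=(\frac12+o(1))\kappa_j$.

It follows that
\[
V(x^+)-V(x)=-2\sum_i\lambda_iv_ix_i^2-\sum_iu_id_i\delta_ix_ix_{i+1}+V(x^+-x).
\]
The second sum is nonnegative, since each parity contributes $0$ or $|q_a(x)|$ to it. Also
\[
(x_i^+-x_i)^2\le3\big(\kappa_i^2x_i^2+u_i^2d_i^2x_{i+1}^2+u_{i-1}^2d_{i-1}^2x_{i-1}^2\big),
\]
so $V(x^+-x)\le9\sum_iv_{i-1}d_{i-1}^2x_i^2$. As $v_{i-1}d_{i-1}^2=o(\kappa_iv_i)$, we obtain \eqref{eq:V}.

Without the weights $v_i$ the coupling terms cancel in pairs, which gives \eqref{eq:loss}. If $u_{j-1}=0$, they also cancel in the sum over $i<j$. The second-order terms of that sum total at most $9\sum_{i<j}d_{i-1}^2x_i^2$, and $d_{i-1}^2=o(\kappa_i)$. This gives \eqref{eq:low}.
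\end{proof}

The next lemma says that the iterate advances by one coordinate at a small cost in norm.

\begin{lem}\label{lem:stage}
Let $j\ge n$, $\|x^{k_0}\|\le1$ and $V(x^{k_0})\le2v_j$. Then there is a $k_3>k_0$ such that
\[
V(x^{k_3})\le2v_{j+1}\qquad\text{and}\qquad\|x^{k_0}\|^2-\|x^{k_3}\|^2=O(\theta_j).
\]
\end{lem}

\begin{proof}
Write $\theta=\theta_j$ and $d=d_j$. By Lemmata \ref{lem:weak} and \ref{lem:step}, all iterates from $k_0$ on satisfy $\|x\|\le1$ and $V(x)\le2v_j$.

\emph{Step 1. There is a $k_1\ge k_0$ with $k_1-k_0=O(1/(d\theta^2))$ and $|x_j^{k_1}|\le\theta$.}
Follow the iterates for as long as $|x_j|>\theta$. We have
\[
\sum_{i<j}c_ix_i^2\le\frac{V(x)}{d_{j-1}}\le16\theta^6c_j,\qquad\sum_{i>j}c_ix_i^2\le c_{j+1}\le\theta^{18}c_j .
\]
Since $d_i\delta_i\le v_{i+1}$, we also have $2|q_a(x)|\le V(x)\le2dc_j$. All three bounds are $o(\theta^2c_j)$, so $r_a+2|q_a|$ has the sign $(-1)^{j-a}$. Consequently, $u_{j-1}=u_{j+1}=0$ and $u:=u_j=\sgn p$, where
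\[
p=x_jx_{j+1}+\xi,\qquad\xi=\frac1{d\delta_j}\sum_{i\equiv j,\ i\ne j}d_i\delta_ix_ix_{i+1}.
\]

By \eqref{eq:low}, after $\lceil1/d\rceil$ steps $\sum_{i<j}x_i^2\le\exp(-\theta^{-3}/2)\le d^{10}$. From then on, the terms of $\xi$ with $i<j$ total $O(d^5)$. The terms with $i>j$ make up a quadratic form of norm $O(\theta^3)$ in the coordinates $i\ge j+2$, and these coordinates move by $O(d)$ in norm at each step. Hence $\xi=O(\theta^3)$ and $\xi^+-\xi=O(\theta^3d)$. Since $\kappa_j+d^2=O(\theta^3d)$, formula \eqref{eq:step} yields
\begin{align}
p^+&=p+\tfrac12ud\,(x_j^2-x_{j+1}^2)+O(\theta^3d),\label{eq:p}\\
(x_j^+)^2&=x_j^2-d|p|+O(\theta^3d).\label{eq:xj}
\end{align}

If $|p|\le\theta^2/4$, then $|x_{j+1}|\le\theta/2$, and \eqref{eq:p} gives $|p^+|\ge up^+\ge|p|+d\theta^2/4$. In every case $|p^+-p|\le d$. Thus after $O(1/d)$ further steps we have $|p|\ge\theta^2/4-d\ge\theta^2/5$, and this persists. By \eqref{eq:xj}, $x_j^2$ then drops by at least $d\theta^2/6$ per step, which can go on for at most $6/(d\theta^2)$ steps.

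\emph{Step 2. At $k_2:=k_1+\lceil\theta/d\rceil$ we have $V\le11\theta^2v_j$.}
Since $\sum_{i<j}x_i^2\le2v_j/v_{j-1}\le\theta^2$, the vector $(x_i)_{i\le j}$ has norm at most $2\theta$ at time $k_1$. Each step applies a convex combination of the $T_i$, which is a linear contraction. By \eqref{eq:step}, the coordinates $i>j$ contribute at most $d/2$ to $(x_i^+)_{i\le j}$. So the norm of this vector grows by at most $d/2$ per step. Up to time $k_2$ we therefore have $|x_j|\le3\theta$ and $\sum_{i\ge j}v_ix_i^2\le10\theta^2v_j$. Now \eqref{eq:V} gives
\[
V(x^+)-10\theta^2v_j\le(1-\tfrac12\kappa_{j-1})\big(V(x)-10\theta^2v_j\big).
\]
The claim follows because $\kappa_{j-1}\theta/d=\theta^{-2}$ and $2\exp(-\theta^{-2}/2)\le\theta^2$.

\emph{Step 3. There is a $k_3\ge k_2$ with $k_3-k_2=O(j/\kappa_j)$ and $V(x^{k_3})\le2v_{j+1}$.}
Indeed, \eqref{eq:V} gives $V(x^+)-v_{j+1}\le(1-\frac12\kappa_j)(V(x)-v_{j+1})$, and $\log(v_j/v_{j+1})=O(j)$.

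It remains to add up the losses. The ratio $\kappa_i/v_i$ increases with $i$, so \eqref{eq:loss} implies
\[
\|x\|^2-\|x^+\|^2\le2\kappa_jV(x)/v_j+2\kappa_{j+1}.
\]
This is $O(\kappa_j)$ before time $k_2$ and $O(\theta^2\kappa_j)$ from then on. The total loss is therefore $O(\kappa_j/(d\theta^2))+O(j\theta^2)=O(\theta)$.
\end{proof}

\begin{thm}\label{thm:stall}
For every $\varepsilon\in(0,1)$ there are linear cutters $T_1,\dots,T_8$ on $\ell^2$, with $\Fix T_i=\{0\}$ and with $\Id-T_i$ compact of norm at most $\varepsilon$, for which the following holds. For every $x^0\in\ell^2$, Algorithm \ref{alg:ROC} with the strings and weights \eqref{eq:strings} generates a weakly null sequence satisfying
\[
\|x^k\|\ge(1-\varepsilon)\|x^0\|\quad\text{for all }k .
\]
In particular, it converges strongly only if $x^0=0$.
\end{thm}

\begin{proof}
The algorithm commutes with scaling, so we may assume that $\|x^0\|=1$. Then $V(x^0)\le v_n$. Applying Lemma \ref{lem:stage} for $j=n,n+1,\dots$ gives $\|x^k\|^2\ge1-O(2^{-n})$ along a subsequence, and hence for all $k$ by monotonicity. Now take $n$ large. Weak convergence follows from Lemma \ref{lem:weak}.
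\end{proof}

\begin{rem}
All hypotheses of the static convergence theorem of \cite{CNR} hold here, except for bounded regularity of the operators. By Proposition \ref{prop:SA}, Algorithm \ref{alg:SA} with the same operators, strings and weights converges strongly to $0$, and so does $T_i^kx^0$ for each single $i$. If disjoint strings are preferred, listing $T_1,T_2,T_5,T_6$ twice gives the same iterates with twelve operators.
\end{rem}

\subsection{One string of three self-adjoint operators}

Self-adjoint cutters cannot act as rotations, so a different mechanism is needed. We first show that a third operator makes ROC switch between two others according to the sign of a quadratic form.

\begin{lem}\label{lem:select}
There is an absolute constant $\eta\in(0,1)$ with the following property. Let $K,G_1,G_2,Q$ be self-adjoint operators on a Hilbert space $\HH_0$ such that
\begin{equation}\label{eq:KG}
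K\ge0\text{ is injective},\qquad G_a\ge3K,\qquad G_a^2\le\eta K\quad(a=1,2),
\end{equation}
and $-\eta K\le Q\le\eta K$. Let $T_3(y,h)=(y,0)$ on $\HH_0\oplus\HH_0$. Then there are self-adjoint linear cutters $T_1,T_2$ on this space, with $\Fix T_1=\Fix T_2=\{0\}$, such that Algorithm \ref{alg:ROC} with the single string $(1,2,3)$ acts as follows. If $x^k=(y,0)$ and $\ip{Qy}{y}\ne0$, then, without any ties,
\[
x^{k+2}=\big((\Id-G_a)y,\,0\big),\qquad\text{where }a=\begin{cases}1&\text{if }\ip{Qy}{y}>0,\\2&\text{if }\ip{Qy}{y}<0.\end{cases}
\]
\end{lem}

\begin{proof}
From $\|G_a\|^2\le\eta\|K\|\le\eta\|G_a\|/3$ we get $\|G_a\|\le\eta/3$ and $\|K\|\le\eta/9$. Put $Q_1=Q$ and $Q_2=-Q$. Then $-2\eta K\le Q_a-G_a^2\le2\eta K$. Hence the symmetric form $(K^{1/2}y,K^{1/2}y')\mapsto\ip{(Q_a-G_a^2)y}{y'}$ has norm at most $2\eta$ on the dense range of $K^{1/2}$. In other words, $Q_a-G_a^2=K^{1/2}S_aK^{1/2}$ with $S_a$ self-adjoint and $\|S_a\|\le2\eta$. Define
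\[
L_a=(\Id+S_a)^{1/2}K^{1/2},\qquad B_a(y,h)=\big(G_ay+L_a^*h,\ L_ay+\tfrac12h\big),\qquad T_a=\Id-B_a .
\]
Then $\|L_a\|\le\sqrt\eta$, $\|B_a\|\le\frac12+O(\sqrt\eta)$, and
\[
\ip{B_a(y,h)}{(y,h)}=\ip{(G_a-2L_a^*L_a)y}{y}+\tfrac12\|h+2L_ay\|^2 .
\]
Since $G_a-2L_a^*L_a\ge(1-4\eta)K$, for small $\eta$ the operator $B_a$ is injective and $0\le B_a\le\Id$.

At $(y,0)$ the displacement of $T_3$ is zero, while $\|B_a(y,0)\|^2=\ip{(K+Q_a)y}{y}>0$. So the stated index $a$ is selected, and $x^{k+1}=(y-G_ay,-L_ay)$. Let $w=\|K^{1/2}y\|>0$. For $b=1,2$ we have $\|G_by\|\le\sqrt\eta\,w$ and $\|L_by-K^{1/2}y\|\le2\eta w$. Therefore
\[
B_bx^{k+1}=\big(G_by-G_bG_ay-L_b^*L_ay,\ L_by-L_bG_ay-\tfrac12L_ay\big)
\]
has norm at most $(\frac12+O(\sqrt\eta))w$. The displacement of $T_3$ at $x^{k+1}$ is $\|L_ay\|\ge(1-2\eta)w$. Hence $T_3$ is selected next, provided that $\eta$ is small.
\end{proof}

Fix such an $\eta$. The next lemma will supply a quadratic form that changes sign at prescribed times. It uses the classical device of convolving infinitely many uniform densities.

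\begin{lem}\label{lem:clock}
Let $0<\tau_1<\tau_2<\cdots$ satisfy $\sum_\nu\tau_\nu^{-1/2}\le\eta/4$. Then there is a measurable function $\varphi$ on $(0,\eta/2)$, with $\varphi(\mu)/\mu$ bounded, such that for every $\tau\ge0$ different from all $\tau_\nu$ the integral
\[
\int_0^{\eta/2}\varphi(\mu)e^{-\mu\tau}\,d\mu
\]
is nonzero and has the sign $(-1)^{\#\{\nu:\ \tau_\nu<\tau\}}$.
\end{lem}

\begin{proof}
Let $b_\nu=\tau_\nu^{-1/2}$. To the uniform probability measure on $[0,b_\nu]$ add the point masses $b_\nu$ at $b_\nu$ and $-b_\nu$ at $0$. The resulting signed measure has total variation $1+2b_\nu$ and Laplace transform
\[
\frac{1-e^{-b_\nu\tau}}{b_\nu\tau}\Big(1-\frac{\tau}{\tau_\nu}\Big),
\]
read as $1$ at $\tau=0$. The successive convolutions of these measures are supported in $[0,\eta/4]$ and are bounded in variation. They have a weak$^*$ cluster point, whose Laplace transform is the infinite product of the displayed factors. The product converges absolutely, so it is nonzero and has the required sign. Convolving this measure with the function $\mu\mapsto\mu\,\mathbf 1_{[0,\eta/4]}(\mu)$ multiplies the transform by a positive function and gives $\varphi$.
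\end{proof}

We now construct a divergent product with very few switches. As in \cite{Pasz,KM}, high powers of fixed operators imitate the projections onto a chain of subspaces. Here we also need quantitative control, because of \eqref{eq:KG}.

\begin{lem}\label{lem:product}
There exist a separable Hilbert space $\HH_1$, self-adjoint operators $K,G_1,G_2$ on it satisfying \eqref{eq:KG}, a vector $y^0$, and a sequence $a(k)\in\{1,2\}$ with $a(0)=1$, such that:
\begin{itemize}
\item[(i)] the numbers $k+\frac12$ for which $a(k+1)\ne a(k)$ form a sequence $(\tau_\nu)$ as in Lemma \ref{lem:clock};
\item[(ii)] the iterates $y^{k+1}=(\Id-G_{a(k)})y^k$ satisfy $\|y^k\|\ge\frac12$ for all $k$.
\end{itemize}
\end{lem}

\begin{proof}
Let $s_0$ be a sufficiently large integer and let $n=s_0^3$. Split the indices $i\ge n$ into the blocks $\Gamma_s=\{i:s^3\le i<(s+1)^3\}$, $s\ge s_0$, and put $\Gamma_s=\emptyset$ for $s<s_0$.

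\emph{Step 1. The space.}
Take an orthonormal system consisting of vectors $e_s$ $(s\ge s_0)$ and $z_i$ $(i\ge n)$. For $i\in\Gamma_s$ let
\[
p_i=(\cos\psi_i)e_s+(\sin\psi_i)e_{s+1}+\frac{z_i}{i},\qquad\psi_i=\frac\pi2\cdot\frac{i-s^3}{\#\Gamma_s}.
\]
Then $1\le\|p_i\|\le2$ and $\|p_i-p_{i-1}\|=O(i^{-2/3})$. Let $\HH_1$ be the closed span of the $p_i$. The vectors $p_i^*=iP_{\HH_1}z_i$ are biorthogonal to the $p_i$, and $\|p_i^*\|\le i$. By linearity and continuity, every $y\in\HH_1$ satisfies
\begin{equation}\label{eq:coord}
\ip{y}{z_i}=\frac{\ip{y}{p_i^*}}{i},\qquad\ip{y}{e_s}=\sum_{i\in\Gamma_{s-1}\cup\Gamma_s}\ip{p_i}{e_s}\ip{y}{p_i^*}.
\end{equation}
Hence the $p_i^*$ span a dense subspace of $\HH_1$. Put $Z_s=\{y\in\HH_1:\ip{y}{p_i^*}=0\text{ for all }i<s^3\}$.

\emph{Step 2. The operators.}
List the indices in two ways:
\begin{align*}
\text{list 1:}&\quad\Gamma_{s_0+1},\Gamma_{s_0},\Gamma_{s_0+3},\Gamma_{s_0+2},\dots,&&\text{each block in increasing order;}\\
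\text{list 2:}&\quad\Gamma_{s_0},\Gamma_{s_0+2},\Gamma_{s_0+1},\Gamma_{s_0+4},\Gamma_{s_0+3},\dots,&&\text{each block in decreasing order.}
\end{align*}
Let $\pi_a(i)$ be the position of $i$ in list $a$, counted from $n$. Then $i$ and $\pi_a(i)$ lie in equal or adjacent blocks. For $j\in\Gamma_s$, an index $i$ precedes $j$ in at least one list if and only if $i<(s+2)^3$ and $i\ne j$. Every $i<(s-1)^3$ precedes $j$ in both lists.

Applying the Gram--Schmidt process to the $p_i^*$ in the order of list $a$ gives an orthonormal basis $(f_l^a)_{l\ge n}$ of $\HH_1$. Define
\[
\Lambda_af_l^a=2^{-l^2}f_l^a,\qquad K=\frac4\eta(\Lambda_1^2+\Lambda_2^2),\qquad G_a=\Lambda_a+3K .
\]
Since $\|G_ay\|^2\le(\eta/2+18\|K\|)\ip{Ky}{y}$, condition \eqref{eq:KG} holds for large $s_0$. In particular, $0\le3K\le G_a\le\Id$.

\emph{Step 3. Powers imitate projections.}
Fix $j\in\Gamma_s$. Let $X_j^a$ be the orthogonal complement of those $p_i^*$ for which $i$ precedes $j$ in list $a$, and let $P_j^a$ be the projection onto it. Note that $X_j^a\subset Z_{s-1}$. With $l=\pi_a(j)$, put $\ell_j^a=2^{l^2-l}$. We claim that
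\begin{equation}\label{eq:power}
\|(\Id-G_a)^{\ell_j^a}y-P_j^ay\|\le2^{-j/2}\|y\|\qquad(y\in Z_{s-1}).
\end{equation}
Since $X_j^a$ is the closed span of $f_l^a,f_{l+1}^a,\dots$, inspecting the eigenvalues gives $\|(\Id-\Lambda_a)^{\ell_j^a}-P_j^a\|\le2^{-l}$. Here $l\ge(s-1)^3\ge0.9j$.

It remains to compare $y_k=(\Id-\Lambda_a)^ky$ with $(\Id-G_a)^ky$. The vector $y$, and hence each $y_k$, lies in the closed span of the $f_{l'}^a$ with $l'\ge(s-2)^3$. Thus $y_k\in Z_{s-3}$. For $b=1,2$, it follows that $y_k$ lies in the closed span of the $f_{l'}^b$ with $l'\ge(s-4)^3$, so
\[
\|\Lambda_by_k\|\le2^{-(s-4)^6}\|y\| .
\]
Write $E=3K$, $h_k=(\Id-G_a)^ky-y_k$ and $h'=(\Id-G_a)h_k$. Then $h_{k+1}=h'-Ey_k$. Using $2|\ip{h'}{Ey_k}|\le\ip{Eh'}{h'}+\ip{Ey_k}{y_k}$ and $E^2\le E\le G_a$, we get
\[
\|h_{k+1}\|^2\le\|h'\|^2+\ip{G_ah'}{h'}+2\ip{Ey_k}{y_k}\le\|h_k\|^2+2\ip{Ey_k}{y_k}.
\]
The last step holds because $(1-\lambda)^2(1+\lambda)\le1$ on $[0,1]$. Summing over $k<\ell_j^a\le2^{(s+2)^6}$ gives
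\[
\|h_{\ell_j^a}\|^2\le\frac{48}{\eta}\,2^{(s+2)^6-2(s-4)^6}\|y\|^2\le4^{-j}\|y\|^2 ,
\]
which proves \eqref{eq:power}.

\emph{Step 4. Alternating the two projections.}
Let $j>n$ and $Y_j=X_j^1\cap X_j^2$. Its complement $Y_j^\perp$ is spanned by the $p_i^*$ with $i<(s+2)^3$ and $i\ne j$. So $Y_j=\mathbb Rp_j+Z_{s+2}$. By \eqref{eq:coord}, $Z_{s+2}$ is orthogonal to both $p_{j-1}$ and $p_j$. Hence
\begin{equation}\label{eq:line}
P_{Y_j}p_{j-1}=P_{\mathbb Rp_j}p_{j-1}.
\end{equation}
Let $y\in Y_j^\perp$ and $D=\max_ad(y,X_j^a)$. Each of the $O(j)$ spanning vectors is orthogonal to $X_j^1$ or to $X_j^2$, and so satisfies $|\ip{y}{p_i^*}|\le iD$. Summing over these vectors, $\|y\|^2=\sum_i\ip{y}{p_i}\ip{y}{p_i^*}=O(j^2D\|y\|)$. On the other hand,
\[
D^2\le\big(\|y-P_j^1y\|+\|P_j^1y-P_j^2P_j^1y\|\big)^2\le2\big(\|y\|^2-\|P_j^2P_j^1y\|^2\big).
\]
Thus $P_j^2P_j^1$ has norm at most $1-cj^{-4}$ on its invariant subspace $Y_j^\perp$, with an absolute constant $c>0$. Consequently,
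\begin{equation}\label{eq:alt}
\|(P_j^2P_j^1)^{j^5}-P_{Y_j}\|\le e^{-cj}.
\end{equation}

\emph{Step 5. The sequence.}
The sequence $(a(k))$ is made of consecutive segments indexed by $j=n+1,n+2,\dots$. Segment $j$ consists of $j^5$ repetitions of a run of $\ell_j^1$ ones followed by a run of $\ell_j^2$ twos. Each of these runs is longer than $4^j$. Hence $\sum_\nu\tau_\nu^{-1/2}\le\sum_{j>n}2j^52^{-j}$, and (i) holds for large $s_0$.

Let $y^0=w_n=p_n$ and $w_j=P_{\mathbb Rp_j}w_{j-1}$. Then $\|w_j\|^2\ge(1-\|p_j-p_{j-1}\|^2)\|w_{j-1}\|^2$, so $\|w_j\|^2\ge1-O(n^{-1/3})$. For $j\in\Gamma_s$, the vector $w_{j-1}$ and all its images under products of $P_j^1$ and $P_j^2$ lie in $Z_{s-1}$ and have norm at most $2$. Thus \eqref{eq:power} applies to them. The operators $\Id-G_a$ are contractions, so the errors at most add up. By \eqref{eq:power}--\eqref{eq:alt}, the iterate at the end of segment $j$ is within
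\[
2\sum_{i>n}\big(2i^52^{-i/2}+e^{-ci}\big)
\]
of $w_j$. This bound tends to zero as $s_0\to\infty$. Since $(\|y^k\|)$ is nonincreasing, (ii) follows.
\end{proof}

\begin{thm}\label{thm:landweber}
On a separable infinite-dimensional Hilbert space there are self-adjoint linear cutters $T_1,T_2,T_3$, with $\Fix T_1=\Fix T_2=\{0\}$ and $T_3$ an orthogonal projection, and a starting point for which Algorithm \ref{alg:ROC} with the single string $(1,2,3)$ converges weakly but not strongly. No ties occur along this sequence.
\end{thm}

\begin{proof}
Take the objects of Lemma \ref{lem:product}, and let $\varphi$ be given by Lemma \ref{lem:clock} for the sequence $(\tau_\nu)$. Put $\gamma(\mu)=1-e^{-\mu/2}$, so that $0<\gamma\le\eta/4$ on $(0,\eta/2)$. Let $\HH_0=\HH_1\oplus L^2(0,\eta/2)$. Extend $G_1$ and $G_2$ to the second summand as multiplication by $\gamma$, and $K$ as multiplication by $\gamma/3$. Let $Q$ be zero on $\HH_1$ and multiplication by $\frac13\eta\gamma\sgn\varphi$ on the second summand. These operators satisfy the hypotheses of Lemma \ref{lem:select}, which provides $T_1,T_2,T_3$.

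The function $\chi=(3|\varphi|/(\eta\gamma))^{1/2}$ is bounded. The vectors $\hat y^k=(y^k,(1-\gamma)^k\chi)\in\HH_0$ satisfy
\[
\hat y^{k+1}=(\Id-G_{a(k)})\hat y^k,\qquad\ip{Q\hat y^k}{\hat y^k}=\int_0^{\eta/2}\varphi(\mu)e^{-\mu k}\,d\mu .
\]
The integral is positive when $a(k)=1$ and negative when $a(k)=2$. Start from $x^0=(\hat y^0,0)$. By Lemma \ref{lem:select} and induction, $x^{2k}=(\hat y^k,0)$ for all $k$, and so $\|x^{2k}\|\ge\frac12$. On the other hand, $x^k\rightharpoonup0$ by Lemma \ref{lem:weak}.
\end{proof}

\subsection{What remains true}

The proof of our last theorem follows Jones \cite{Jones}; see also \cite{BK2}.

\begin{thm}\label{thm:positive}
Let $T_1,\dots,T_m$ be linear cutters. The static or dynamic version of Algorithm \ref{alg:ROC} converges strongly to $P_Fx^0$ in each of the following cases, with no regularity assumption on the family $(\Fix T_i)$:
\begin{itemize}
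\item[(a)] every $T_i$ is boundedly regular and $\rho_i(x)=\|B_ix\|$;
\item[(b)] every $T_i$ is self-adjoint and the residual rule $\rho_i(x)=\ip{B_ix}{x}^{1/2}$ is used.
\end{itemize}
\end{thm}

\begin{proof}
In both cases there is a constant $C$ such that
\[
|\ip{B_ix}{y}|\le C\rho_i(x)\rho_i(y)\quad\text{for all }x,y\in\HH\text{ and all }i .
\]
In case (a) this follows from $B_ix\perp\Fix T_i$ and \eqref{eq:BR}. In case (b) it is the Cauchy--Schwarz inequality. Hence, for $k<N$,
\[
|\ip{x^k-x^N}{x^N}|\le CR_N\sum_{l<N}R_l\le C\sqrt N\,R_N\Big(\sum_{l=0}^\infty R_l^2\Big)^{1/2}.
\]
By Lemma \ref{lem:weak}, $\sqrt N\,R_N\to0$ along a subsequence, and $(\|x^k\|)$ converges. Using such values of $N$ in
\[
\|x^k-x^N\|^2=\|x^k\|^2-\|x^N\|^2-2\ip{x^k-x^N}{x^N}
\]
shows that $(x^k)$ is a Cauchy sequence. Its limit lies in $F$ because $R_k\to0$, and equals $P_Fx^0$ because $x^k-x^0\perp F$.
\end{proof}

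\section{Concluding Comments}\label{sec:concl}

For linear cutters, Theorems \ref{thm:stall} and \ref{thm:positive}(a) settle which of the two regularity hypotheses of \cite{CNR} can be removed. They also show that replacing compositions by the remotest operator can turn a method that converges strongly from every point into one that does so only from the solution itself. For Landweber operators, Theorems \ref{thm:landweber} and \ref{thm:positive}(b) show that the measure of remoteness matters. Choosing the largest residual always gives strong convergence, while choosing the largest displacement need not. Both examples require infinite dimension, since in finite dimension every linear cutter is boundedly regular.

We do not claim that the numbers of operators are minimal. In particular, we do not know whether one string of two linear cutters can fail to converge strongly. Nor do we know whether stalling from every starting point can occur with a single string, or with self-adjoint operators.

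\end{document}
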